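# ITERATED LOGARITHM LAWS FOR GENERAL LINEAR ARRAYS UNDER FINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

Let $S_n=\sum_i a_{ni}e_i$, where the errors are independent and identically distributed with zero mean and unit variance and the rows of the array have bounded norm. We show that $\max_{m\le n}S_m$ is almost surely within $o\{(\log\log n)^{1/2}\}$ of its expected value under Gaussian errors. The hypotheses are a counting condition on the column maxima, Kolmogorov's smallness condition on the entries, and a bound on the $\varepsilon$-covering numbers of the first $n$ rows which is polynomial in $1/\varepsilon$ and $\log n$. Examples show that each hypothesis is of the best possible order. A single law of the iterated logarithm follows for kernel, histogram and trigonometric series regression estimators, conditionally on the design. For arrays with polynomially small entries and uniformly square summable envelopes on dyadic blocks, we determine exactly the error distributions for which the covering condition can be dropped.

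*Key words and phrases.* Chaining, finite variance, fixed design, law of the iterated logarithm, linear array, nonparametric regression.

## 1. Introduction.

Consider the regression model

$$Y_i=g(x_i)+e_i,\qquad i\ge1,$$

with fixed design points, and with independent and identically distributed errors of zero mean and unit variance. Kernel, histogram and orthogonal series estimators of $g(x)$ are all linear in the responses. If $\hat g_n(x)$ is any such estimator, based on the first $n$ observations, then its standardized stochastic error is a row sum of a linear array:

$$S_n=\frac{\hat g_n(x)-E\hat g_n(x)}{\{\operatorname{var}\hat g_n(x)\}^{1/2}}=\sum_i a_{ni}e_i. \tag{1.1}$$

Hall [8] proved a law of the iterated logarithm (LIL) for (1.1) in the case of radial, piecewise smooth kernels. It holds for almost every realization of a random design and asks nothing of the errors beyond finite variance. He also drew attention to the difficulty of finding one fixed design theorem which contains the several kinds of estimator. The purpose of this paper is to supply such a theorem and to locate its limits.

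Let $\Gamma_n$ be the expected value of $\max_{m\le n}S_m$ when the errors are normal. Under three deterministic conditions on the array we prove that

$$\max_{m\le n}S_m=\Gamma_n+o\{(\log\log n)^{1/2}\}\quad\text{almost surely} \tag{1.2}$$

for every error distribution with zero mean and unit variance. Two of the conditions restrict the sizes of the entries. The third is a polynomial bound on covering numbers and involves only the covariances of the $S_n$. In the regression examples $\Gamma_n\sim(2\log\log n)^{1/2}$, and (1.2) contains the LIL. We show that none of the three conditions can be weakened in order of magnitude.

The covering condition is needed only for irregular error tails. Suppose that the entries are polynomially small, and that dyadic blocks of rows have uniformly square summable envelopes. We give a necessary and sufficient condition on the error distribution for all such arrays to behave as in the Gaussian case. It holds for every finite variance distribution for which $y^2P(|e_1|>y)$ is eventually nonincreasing.

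Earlier LILs for weighted sums include those of Gaposhkin [7], Tomkins [19] and Stadtmüller [17], and Härdle [9] treated kernel regression with univariate random design. Their relation to the fixed design problem is discussed in [8]. The closest general result is that of Lai and Wei [13]. They also control the oscillation of $S_n$ through covariances, but they require a moment of order greater than 2. Their errors need not be identically distributed, so neither theorem contains the other.

The arguments known to us which reach finite variance use more than covariances. Hall sorts the design points by distance and expands the kernel in a Taylor series, so that Kolmogorov's maximal inequality applies. Empirical process theory uses uniform entropy [1, 6] or bracketing [2, 3]. We assume no structure of these kinds. Our counting condition goes back to Jamison, Orey and Pruitt [12]; see [11] for a recent use of such a condition in an LIL. For ordinary partial sums, the form (1.2) of the Hartman–Wintner law [10] is known; see Chen [5].

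With only a second moment, the difficulty comes from a few very large errors. Under the counting condition any $M$ errors contribute $o(M^{1/2})$ to a row sum, so what matters is how many large errors one row can exploit. We chain through the scales $\exp(-2^r)$ and find that polynomial covering numbers allow, on average, only a bounded number per scale. Since there are only $n$ rows, there are $O(\log\log n)$ scales. The iterated logarithm thus enters for a second reason, unrelated to the usual one, and the two orders of magnitude agree exactly.

The device of stopping a chain at its first large link is due to Bass [3] and Ossiander [16], who bound the remainder by brackets. We bound it instead by order statistics. A related separation of the largest coordinates is used by Mendelson [15].

The theorems are stated in Section 2, and Section 3 contains lemmas. The limit laws are proved in Section 4, the converse statements in Section 5 and the regression results in Section 6.

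## 2. Main theorems.

Throughout, $e=(e_1,e_2,\dots)$ is a sequence of independent and identically distributed variables with

$$E(e_1)=0,\qquad E(e_1^2)=1, \tag{2.1}$$

and $\zeta=(\zeta_1,\zeta_2,\dots)$ is a sequence of independent standard normal variables. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\ell^2$, and $\langle t,e\rangle=\sum t_ie_i$. The rows $a_n=(a_{ni})_{i\ge1}$ satisfy $\sup_n\|a_n\|<\infty$. The array need not be triangular. Put

$$S_n=\langle a_n,e\rangle,\qquad \Gamma_n=E\max_{m\le n}\langle a_m,\zeta\rangle,\qquad w_i=\sup_n|a_{ni}|,\qquad \ell_n=\log\log(n\vee16).$$

Let $N(T,\varepsilon)$ be the least number of closed balls of radius $\varepsilon$ which cover $T$, and let $N_n(\varepsilon)=N(\{a_1,\dots,a_n\},\varepsilon)$. Write $B_k$ for the block of integers $2^k\le n<2^{k+1}$.

Let $b_n>0$ be nondecreasing, with $b_n^2\ge\ell_n$. The main case is $b_n^2=\ell_n$. Our conditions are that, for some constants $A$ and $D$,

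$$\#\{i:w_i>1/y\}\le Ay^2\quad\text{for all }y>0, \tag{C1}$$

$$b_n\max_i|a_{ni}|=o(1), \tag{C2}$$

$$\log N_n(\varepsilon)\le D\{b_n^2+\log(1/\varepsilon)\}\quad\text{for all }n\text{ and }0<\varepsilon\le1. \tag{C3}$$

THEOREM 1. *Assume* (2.1) *and* (C1)–(C3). *Then*

$$\max_{m\le n}S_m=\Gamma_n+o(b_n)\quad\text{almost surely}. \tag{2.2}$$

If $\liminf\Gamma_n/b_n>0$, then (2.2) implies that

$$\limsup_{n\to\infty}S_n/\Gamma_n=1\quad\text{almost surely}, \tag{2.3}$$

because the running maximum diverges and so equals $S_n$ infinitely often. Note that (C3) is automatic if $b_n^2\ge\log n$. The classical normalization arises as follows.

COROLLARY 1. *Assume* (2.1), (C1), *and* (C2) *with $b_n^2=\ell_n$. Suppose also that*

(i) *$\|a_n\|\to1$, and $\langle a_m,a_n\rangle\to0$ as $m\to\infty$ and $n/m\to\infty$;*

(ii) *$N(\{a_n:n\in B_k\},\varepsilon)\le C\varepsilon^{-D}$ for all $k$ and $0<\varepsilon\le1$.*

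*Then, almost surely,*

$$\lim_{n\to\infty}\frac{\max_{m\le n}S_m}{(2\log\log n)^{1/2}}=\limsup_{n\to\infty}\frac{S_n}{(2\log\log n)^{1/2}}=1.$$

Conditions (C1)–(C3) are not necessary for each individual array. As general hypotheses, however, they are of the best possible order.

THEOREM 2. *Take $b_n^2=\ell_n$, and let $\omega\ge1$ be any nondecreasing function with $\omega(y)\to\infty$. Theorem* 1 *becomes false if any one of the following changes is made:*

(a) *$Ay^2$ in* (C1) *is replaced by $Ay^2\omega(y)$;*

(b) *$o(1)$ in* (C2) *is replaced by $O(1)$;*

(c) *$\log(1/\varepsilon)$ in* (C3) *is replaced by $\omega(1/\varepsilon)\log(1/\varepsilon)$.*

*In cases* (a) *and* (c) *the counterexample is a triangular array with $\|a_n\|\to1$ and $\Gamma_n\sim(2\ell_n)^{1/2}$, together with symmetric errors for which $\limsup S_n/\ell_n^{1/2}=\infty$ almost surely.*

We next drop all assumptions on covariances. Put $v_{ki}=\max_{n\in B_k}|a_{ni}|$, and suppose that for some $A$ and some $\delta>0$,

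$$\max_i|a_{ni}|\le An^{-\delta}\quad\text{for all }n,\qquad \sum_iv_{ki}^2\le A\quad\text{for all }k. \tag{C4}$$

Define $H(y)=\sup_{z\ge y}z^2P(|e_1|>z)$.

THEOREM 3. *Assume* (2.1), *and take $b_n=\max(\Gamma_n,\ell_n^{1/2})$.*

(a) *The law* (2.2) *holds for every array satisfying* (C4) *if and only if*

$$\sum_{k\ge2}H(2^k)/\log k<\infty. \tag{2.4}$$

(b) *The law* (2.2) *holds for every array satisfying* (C1) *and* (C4) *if and only if*

$$H(y)=o\{(\log\log y)^2/\log y\}\quad\text{as }y\to\infty. \tag{2.5}$$

The terms in (2.4) are nonincreasing, so (2.4) implies (2.5). If $y^2P(|e_1|>y)$ is eventually nonincreasing, then finite variance alone gives $\sum H(2^k)<\infty$, and hence (2.4). So does the condition $E\{e_1^2\log(2+|e_1|)\}<\infty$.

We now return to regression. Let

$$\hat g_n(x)=r_n^{-1}\sum_{i=1}^nK_n(x_i)Y_i,$$

where the factor $r_n>0$ depends only on the design. Let the design be a realization of independent draws from a distribution $\mu$ on any measurable space. It is held fixed in (1.1). Put $\psi_n=K_n/(\int K_n^2\,d\mu)^{1/2}$ and $\Psi_k=\max_{n\in B_k}|\psi_n|$. Let $s_k$ be positive numbers, to be thought of as effective sample sizes, such that $s_k/s_j\ge c2^{\delta(k-j)}$ for $k\ge j$, where $c,\delta>0$. We consider the following conditions, for some $1\le p<2$ and all large $k$:

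$$\sup\Psi_k^2\le C2^k/s_k,\qquad \int\Psi_k^p\,d\mu\le C(s_k/2^k)^{1-p/2}, \tag{R1}$$

$$\{\psi_n:n\in B_k\}\text{ is covered by }C\varepsilon^{-D}\text{ balls of radius }\varepsilon\text{ in }L^2(\mu),\quad 0<\varepsilon\le1. \tag{R2}$$

THEOREM 4. (a) *Assume* (R1) *and* (R2). *For almost every design, and every error distribution satisfying* (2.1),

$$\limsup_{n\to\infty}\frac{\hat g_n(x)-E\hat g_n(x)}{\{2\operatorname{var}\hat g_n(x)\,\log\log n\}^{1/2}}=1\quad\text{almost surely}. \tag{2.6}$$

(b) *Assume only* (R1). *For almost every design, and every error distribution satisfying* (2.1) *and* (2.5), *the array* (1.1) *obeys* (2.3).

To obtain examples, let $\mu$ have a density near $x\in\mathbb R^d$ which is continuous and positive at $x$. Suppose that

$$nh_n^d\asymp n^\alpha\Lambda(n), \tag{2.7}$$

where $0<\alpha<1$ and $\Lambda$ is slowly varying. The sequence $h_n$ need not be monotone. We verify (R1) and (R2) in Section 6 for the following estimators.

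1. *Kernel estimators.* Here $K_n(z)=K\{(x-z)/h_n\}$, where $K$ is bounded and compactly supported, $\int K=1$, and $\int\{K(cu)-K(u)\}^2du=O(|c-1|^\theta)$ as $c\to1$ for some $\theta>0$. Neither symmetry nor continuity is needed.
2. *Histograms.* Here $K_n$ is the indicator of any cube of side $h_n$ which contains $x$ and has edges parallel to the axes.
3. *Trigonometric series.* Here $\mu$ has a bounded density on the $d$-dimensional torus, $K_n$ is the product Dirichlet kernel of order $m_n$, and $h_n=1/(2m_n+1)$.

The first example contains the theorem of [8]. Indeed, for the ratio estimator $nh_n^d\operatorname{var}\hat g_n(x)\to\int K^2/f(x)$, where $f$ is the design density, and $\log\log nh_n^d\sim\log\log n$. Part (b) applies to every bounded, compactly supported measurable kernel with $\int K=1$.

The design need not come from any distribution.

COROLLARY 2. *Let $K(u)=\kappa(|u|)$, where $|u|$ is Euclidean length and $\kappa$ has bounded variation and vanishes on $(1,\infty)$. Let $h_n$ be nonincreasing and satisfy* (2.7). *Under* (2.1), *the kernel estimator obeys* (2.6) *for every design such that, for some $c,C>0$ and all large $n$,*

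$$\#\{i\le2n:|x-x_i|\le h_n\}\le Cnh_n^d,\qquad \sum_{i\le n}K\{(x-x_i)/h_n\}^2\ge cnh_n^d.$$

## 3. Preparatory lemmas.

The letters $c$ and $C$ denote positive constants which may change from line to line. For finite $T\subset\ell^2$ put $Z(T,\xi)=\max_{t\in T}\langle t,\xi\rangle$.

We use some standard results. Let $T$ lie in the unit ball, and let the $\xi_i$ be independent and centred, and either standard normal or uniformly bounded. Then

$$P\{|Z(T,\xi)-EZ(T,\xi)|>u\}\le C\exp(-u^2/C), \tag{3.1}$$

$$EZ(T,\xi)\le C\int_0^\infty\{\log N(T,u)\}^{1/2}du, \tag{3.2}$$

where $C$ depends only on the bound. The first is Gaussian concentration, or Talagrand's inequality for convex Lipschitz functions [14]. The second is Dudley's bound [18]. For subsets $T_1,\dots,T_J$ of the unit ball, (3.1) gives

$$0\le EZ\Big(\bigcup_jT_j,\xi\Big)-\max_jEZ(T_j,\xi)\le C(\log2J)^{1/2}. \tag{3.3}$$

Talagrand's majorizing measure theorem [18] provides subsets $T^{(s)}\subset T$ with $\#T^{(s)}\le2^{2^s}$ such that, with an absolute constant,

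$$\sum_{s\ge0}2^{s/2}\operatorname{dist}(t,T^{(s)})\le C\,EZ(T,\zeta)\quad\text{for all }t\in T. \tag{3.4}$$

Finally, let $W$ count the occurrences among independent events whose probabilities sum to $\nu$. By Markov's inequality, for $\theta>0$,

$$P(W\ge j)\le\exp\{-\theta j+\nu(\exp\theta-1)\}. \tag{3.5}$$

In particular, $P(W\ge j)\le\exp(-j/2)$ if $\nu\le j/9$.

Write $\Sigma_M(v,\xi)$ for the supremum of $\sum_{i\in I}v_i|\xi_i|$ over sets $I$ with at most $M$ elements. The first lemma is the main tool.

LEMMA 3.1. *Let the $\xi_i$ be independent and symmetric with $E\xi_i^2\le\eta^2$. Let $T\subset\ell^2$ be finite, and put $v_i=\max_{t\in T}|t_i|$. Let $\pi_0t=0$, let $\pi_1,\dots,\pi_R$ map $T$ into $T$ with $\pi_Rt=t$, and put $\Delta_r(t)=\pi_rt-\pi_{r-1}t$.*

*Suppose that the chain $(\pi_1t,\dots,\pi_rt)$ takes at most $\exp(m_r)$ values, where $m_r>0$. Let $\rho_r(t)\ge\|\Delta_r(t)\|$ be positive and depend only on this chain. Put $u_r(t)=\eta\rho_r(t)m_r^{-1/2}$, and suppose that for some $\theta_r>0$,*

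$$\sum_iP\{|\Delta_{ri}(t)\xi_i|>u_r(t)\}\le m_r\exp(-\theta_r),\qquad t\in T,\ 1\le r\le R. \tag{3.6}$$

*Put $M=3\sum_rm_r/\theta_r$. Then with probability at least $1-3\sum_r\exp(-m_r)$,*

$$|\langle t,\xi\rangle|\le3\eta\sum_{r=1}^Rm_r^{1/2}\rho_r(t)+2\Sigma_M(v,\xi)\quad\text{for all }t\in T.$$

PROOF. Let $\tau_i=\tau_i(t)$ be the first $r$ for which $|\Delta_{ri}(t)\xi_i|>u_r(t)$, with $\tau_i=R+1$ if there is none. Then

$$\langle t,\xi\rangle=\sum_{r=1}^R\sum_i\Delta_{ri}(t)\xi_iI(\tau_i>r)+\sum_{i:\tau_i\le R}\{t_i-(\pi_{\tau_i-1}t)_i\}\xi_i. \tag{3.7}$$

The event $\{\tau_i>r\}$ depends only on $|\xi_i|$ and on the chain up to level $r$. For fixed $r$, the terms of the inner sum are therefore independent and symmetric. They are bounded by $u_r(t)$, and their variances sum to at most $\eta^2\|\Delta_r(t)\|^2\le m_ru_r(t)^2$. By Bernstein's inequality, the inner sum exceeds $3m_ru_r(t)$ in absolute value with probability at most $2\exp(-2m_r)$.

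By (3.5) and (3.6), the number of $i$ with $|\Delta_{ri}(t)\xi_i|>u_r(t)$ exceeds $3m_r/\theta_r$ with probability at most $\exp(-2m_r)$.

Take the union of these events over all levels $r$ and all chains up to level $r$. Outside the union, the double sum in (3.7) is at most $3\sum m_ru_r(t)$ in absolute value. The last sum then has at most $M$ terms, and the term with index $i$ is bounded by $2v_i|\xi_i|$. □

LEMMA 3.2. *Assume* (C1), *and let the $\xi_i$ be independent and identically distributed with $E\xi_1^2\le\eta^2$. Then almost surely*

$$\limsup_{M\to\infty}M^{-1/2}\Sigma_M(w,\xi)\le6\eta A^{1/2}.$$

PROOF. For $u>0$,

$$\sum_iP(w_i|\xi_i|>u)=E\,\#\{i:w_i|\xi_1|>u\}\le A\eta^2/u^2.$$

Hence $w_i|\xi_i|\to0$ almost surely. By (3.5), the $j$th largest of these numbers exceeds $3\eta(A/j)^{1/2}$ with probability at most $\exp(-j/2)$. Apply the Borel–Cantelli lemma and sum over $j\le M$. □

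The next lemma is Lindeberg's method applied to a smoothed maximum, as in Chatterjee [4].

LEMMA 3.3. *Let the $\xi_i$ be independent and identically distributed, bounded and centred, with variance $\sigma^2$. Let $T\subset\ell^2$ be finite and $v_i=\max_{t\in T}|t_i|$. Then, with $C$ depending only on the bound,*

$$|EZ(T,\xi)-\sigma EZ(T,\zeta)|\le C\Big\{(\log\#T)^2\sum_iv_i^3\Big\}^{1/3}.$$

PROOF. By approximation in $\ell^2$ we may suppose that there are finitely many coordinates. Put $F(z)=\theta^{-1}\log\sum_{t\in T}\exp(\theta\langle t,z\rangle)$. Then $0\le F(z)-Z(T,z)\le\theta^{-1}\log\#T$. The third derivative of $F$ in $z_i$ is $\theta^2$ times the third central moment of $t_i$ under a probability distribution on $T$, so it is bounded by $8\theta^2v_i^3$. Replace $\xi_i$ by $\sigma\zeta_i$, one coordinate at a time. Taylor's formula gives $|EF(\xi)-EF(\sigma\zeta)|\le C\theta^2\sum v_i^3$. Now optimize over $\theta>0$. □

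LEMMA 3.4. *Condition* (i) *of Corollary* 1 *implies that $\liminf\Gamma_n/(2\ell_n)^{1/2}\ge1$. Conditions* (i) *and* (ii) *together imply that $\Gamma_n\sim(2\ell_n)^{1/2}$, and that* (C3) *holds with $b_n^2=\ell_n$.*

PROOF. Given $\varepsilon>0$, choose an integer $q$ so large that the rows with indices $2^{jq}$, $j\ge1$, have mutual squared distances at least $2(1-\varepsilon)$. By the Sudakov–Fernique inequality, $\Gamma_n$ is at least $(1-\varepsilon)^{1/2}$ times the expected maximum of $\lfloor q^{-1}\log_2n\rfloor$ independent standard normal variables. This gives the lower bound.

Under (ii) we have $N_n(\varepsilon)\le C(1+\log_2n)\varepsilon^{-D}$, which gives (C3). Put $Z_k=\max_{n\in B_k}\langle a_n,\zeta\rangle$. By (3.2), $EZ_k\le C$. For large $k$, Gaussian concentration gives

$$E\exp\{\theta(Z_k-EZ_k)\}\le\exp\{(1+\varepsilon)^2\theta^2/2\}.$$

Hence $E\max_{j\le k}Z_j\le(1+\varepsilon)(2\log k)^{1/2}+O(1)$, which gives the upper bound. □

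Corollary 1 follows from Theorem 1 and Lemma 3.4.

## 4. Proof of Theorem 1 and of sufficiency in Theorem 3.

We give the two proofs together. By the *first case* we mean the hypotheses of Theorem 1. By the *second case* we mean (C4) together with either (2.4), or (C1) and (2.5), with $b_n$ as in Theorem 3. After multiplying the array by a constant we may suppose that $\|a_n\|\le1$. We may also take $D\ge1$. In both cases $\Gamma_n\le Cb_n$; in the first this follows from (3.2) and (C3).

Fix $0<\eta<1$, and choose $\beta$ so that $2E\{e_1^2I(|e_1|>\beta)\}\le\eta^2$. Put

$$e_i'=e_iI(|e_i|\le\beta)-E\{e_iI(|e_i|\le\beta)\},\qquad e_i''=e_i-e_i',\qquad \sigma^2=\operatorname{var}e_1'.$$

Then $1-\eta\le\sigma\le1$. We shall prove that, almost surely,

$$\max_{m\le n}\langle a_m,e'\rangle=\sigma\Gamma_n+o(b_n), \tag{4.1}$$

$$\limsup_{n\to\infty}|\langle a_n,e''\rangle|/b_n\le C\eta, \tag{4.2}$$

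where the constant in (4.2) does not depend on $\eta$. Since $b_n\uparrow\infty$, the bound (4.2) also holds for $\max_{m\le n}|\langle a_m,e''\rangle|$. Letting $\eta\to0$ along a sequence then gives (2.2).

**STEP (i). The bounded part.** In this step constants may depend on $\beta$. Put $E_n=E\max_{m\le n}\langle a_m,e'\rangle$.

PART (a). *Comparison of expectations.* Let $I_l$ be the set of $m$ with $\lceil b_m^2\rceil=l$ in the first case, and with $\lceil\ell_m\rceil=l$ in the second. We claim that

$$|EZ(U,e')-\sigma EZ(U,\zeta)|=o(l^{1/2}), \tag{4.3}$$

uniformly over nonempty subsets $U$ of $\{a_m:m\in I_l\}$.

Consider the first case. By (C3), for $0<\varepsilon\le1$,

$$\text{every subset of }\{a_m:b_m^2\le l\}\text{ contains an }\varepsilon\text{-net of size at most }\exp[D\{l+\log(2/\varepsilon)\}]. \tag{4.4}$$

Let $U'$ be such a net in $U$, and let $\pi t$ be a point of $U'$ nearest to $t$. The set $\{t-\pi t:t\in U\}$ lies in the ball of radius $\varepsilon$, and its covering numbers are at most $(\#U')N(U,\cdot)$. By (3.2), replacing $U$ by $U'$ changes each expectation in (4.3) by at most

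$$C\int_0^\varepsilon\{l+\log(2/u)\}^{1/2}du\le C(\varepsilon l^{1/2}+1).$$

Let $\kappa_l$ be the largest absolute entry in the rows indexed by $I_l$. Then $\kappa_l=o(l^{-1/2})$ by (C2), and by (C1),

$$\sum_i\min(w_i,\kappa_l)^3=\int_0^{\kappa_l}3u^2\,\#\{i:w_i>u\}\,du\le3A\kappa_l.$$

For fixed $\varepsilon$, Lemma 3.3 bounds the difference of expectations on $U'$ by $O\{(l^2\kappa_l)^{1/3}\}=o(l^{1/2})$. Since $\varepsilon$ is arbitrary, (4.3) follows.

In the second case, for $l\ge3$ the elements of $I_l$ lie between $\exp\{\exp(l-1)\}$ and $\exp(\exp l)$. Thus $\log\#U\le\exp l$. By (C4), $\sum_iv_{ki}^3\le A^22^{-\delta k}$. Summing over the blocks which meet $I_l$ gives

$$\sum_i\max_{t\in U}|t_i|^3\le C\exp\{-\delta\exp(l-1)\}.$$

Now (4.3) follows directly from Lemma 3.3.

In either case the indices $m\le n$ belong to sets $I_l$ with $l\le b_n^2+1$. Applying (3.3) to both $e'$ and $\zeta$, and then (4.3), we obtain

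$$E_n=\sigma\Gamma_n+o(b_n). \tag{4.5}$$

PART (b). *Derivation of* (4.1). The sequence $E_n$ is nondecreasing, and $0\le E_n\le Cb_n$. Cut the positive integers into the maximal intervals on which both $l=\lceil b_n^2\rceil$ and $\lfloor E_n\rfloor$ are constant. These intervals are finite, and there are $O(l^{1/2})$ of them for each $l$.

Let $\varepsilon>0$. By (3.1) and the Borel–Cantelli lemma, almost surely

$$\Big|\max_{m\le n}\langle a_m,e'\rangle-E_n\Big|\le\varepsilon l^{1/2}$$

at both endpoints of all but finitely many intervals. By monotonicity the same inequality, with 1 added to its right-hand side, holds throughout those intervals. Together with (4.5) this proves (4.1).

**STEP (ii). The remainder.** In this step constants do not depend on $\eta$. Let $\tilde e''$ be an independent copy of $e''$, and put $\xi=e''-\tilde e''$. The $\xi_i$ are symmetric, and

$$E\xi_1^2\le\eta^2,\qquad P(|\xi_1|>z)\le2P(|e_1|>z/2). \tag{4.6}$$

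It suffices to prove (4.2) with $\xi$ in place of $e''$. To see this, fix $e''$ and choose a subsequence along which the limit superior in (4.2) is attained. Since $\langle a_n,\tilde e''\rangle/b_n\to0$ in probability, it tends to zero almost surely along a further subsequence. Fubini's theorem completes the reduction.

PART (a). *The first case.* Apply Lemma 3.1 to $T=\{a_m:b_m^2\le l\}$, with $R=2l$. For $1\le r<R$, let $\pi_r$ be a nearest point map onto a net (4.4) of radius $\exp(1-2^r)$. Then $\pi_r$ takes at most $\exp\{D(l+2^r)\}$ values. The same is true of the identity map $\pi_R$, because $b_m^2\ge\ell_m$ implies that

$$\log\#T\le\exp l\le2^R.$$

We may therefore take $m_r=D(rl+2^{r+1})$.

We have $\|\Delta_r(t)\|\le6\exp(-2^{r-1})$. Put $\rho_r=6\exp(-2^{r-2})$. By Chebyshev's inequality, the left-hand side of (3.6) is at most

$$m_r\|\Delta_r(t)\|^2/\rho_r^2\le m_r\exp(-2^{r-1}).$$

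So we may take $\theta_r=2^{r-1}$, and then

$$M=3D\sum_{r=1}^R\frac{rl+2^{r+1}}{2^{r-1}}\le3D(4l+4R)=36Dl.$$

Moreover, $\sum m_r^{1/2}\rho_r\le Cl^{1/2}$ and $\sum\exp(-m_r)\le2\exp(-l)$. By Lemmas 3.1 and 3.2 and the Borel–Cantelli lemma, almost surely for all large $l$,

$$\max_{t\in T}|\langle t,\xi\rangle|\le C\eta l^{1/2}+2\Sigma_{36Dl}(w,\xi)\le C\eta l^{1/2}.$$

Taking $l=\lceil b_n^2\rceil$ gives (4.2).

PART (b). *The second case.* Put $H_k=H(2^{\delta k/2})$. Condition (2.5) holds under either set of hypotheses, so $H_k=o\{(\log k)^2/k\}$. By (4.6), for all large $k$,

$$\sum_iP(|t_i\xi_i|>u)\le8H_k\|t\|^2/u^2\quad\text{if }u\ge k^{-2}\text{ and }\max_i|t_i|\le2A2^{-\delta k}. \tag{4.7}$$

Since $\Gamma_n^2\le2\log n$, we have $\frac12\log k\le b_n^2\le2k$ for $n\in B_k$ and $k\ge3$. For each integer $l$ in this range let $T=\{a_m:m\in B_k,\ b_m^2\le l\}$, and suppose that $T$ is not empty. Then $EZ(T,\zeta)\le l^{1/2}$, because $\Gamma_m\le b_m$.

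Take subsets $T^{(s)}$ as in (3.4). We may assume that $T^{(s)}=T$ when $2^s\ge k$. Define $s_0$ by $4l\le2^{s_0}<8l$, and let $R$ be the least $r\ge1$ with $2^{s_0+r}\ge k$. In Lemma 3.1, let $\pi_r$ be a nearest point map onto $T^{(s_0+r)}$, and take

$$m_r=2^{s_0+r+1},\qquad \rho_r(t)=\|\Delta_r(t)\|+k^{-1}.$$

Then $m_R\le64k$. By (3.4) and the bound $\|\Delta_1(t)\|\le1$, we have $\sum m_r^{1/2}\rho_r(t)\le Cl^{1/2}$.

For large $k$ we have $u_r(t)\ge\eta/(8k^{3/2})\ge k^{-2}$. By (4.7), the left-hand side of (3.6) is at most $8H_km_r/\eta^2\le m_rk^{-1/2}$. We may thus take $\theta_r=\frac12\log k$, which gives

$$M\le M_k=768k/\log k.$$

The exceptional probability in Lemma 3.1 is $O\{\exp(-16l)\}$, and this is summable over all $k$ and $l\ge\frac12\log k$. Therefore, almost surely for all large $k$,

$$|\langle a_n,\xi\rangle|\le C\eta b_n+2\sum_{j\le M_k}V_{kj},\qquad n\in B_k,$$

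where $V_{kj}$ is the $j$th largest of the numbers $v_{ki}|\xi_i|$, $i\ge1$. It remains to show that the last sum is eventually at most $C\eta(\log k)^{1/2}$.

For $j\le M_k$ put $u_{kj}=3\eta(kj)^{-1/2}\log k$. By (4.7) and (C4), for large $k$ the expected number of $i$ with $v_{ki}|\xi_i|>u_{kj}$ is at most $8AH_k/u_{kj}^2\le j/9$. Hence $P(V_{kj}>u_{kj})\le\exp(-j/2)$, which is summable over all $k$ and $j>4\log k$. So, almost surely for large $k$,

$$\sum_{4\log k<j\le M_k}V_{kj}\le6\eta(M_k/k)^{1/2}\log k\le C\eta(\log k)^{1/2}.$$

Under (C1), Lemma 3.2 gives the same bound for the terms with $j\le4\log k$. Under (2.4) we use instead the following consequences of (4.7):

$$P\{V_{k1}>\eta(\log k)^{1/2}\}\le\frac{8AH_k}{\eta^2\log k},\qquad P(V_{k2}>k^{-1/8})\le(8AH_kk^{1/4})^2.$$

The first bound is summable by (2.4) and the monotonicity of $H$, and the second is summable by (2.5). The terms with $j\le4\log k$ therefore eventually sum to at most $\eta(\log k)^{1/2}+4k^{-1/8}\log k$. This proves (4.2). □

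## 5. Proof of Theorem 2 and of necessity in Theorem 3.

We first record that, under (2.1),

$$P(|e_1+\dots+e_m|>y/2)\ge\tfrac14mP(|e_1|>y)\quad\text{if }m\le y^2/8. \tag{5.1}$$

Indeed, put $p=P(|e_1|>y)$, so that $mp\le1/8$. Consider the event that $|e_i|>y$ while the sum of the other $m-1$ terms is at most $y/2$ in absolute value. By Chebyshev's inequality it has probability at least $p/2$. Two such events occur together with probability at most $p^2$, and (5.1) follows from Bonferroni's inequality.

**STEP (i). A general construction.** Let $Q$ and $q_1,\dots,q_M\le Q$ be powers of 2, let $q=\min q_j$, and let $\lambda\ge1$. Divide $\{1,\dots,MQ\}$ into $M$ groups of size $Q$, and divide the $j$th group into $q_j$ cells of equal size. Let $\mathcal T$ consist of all vectors

$$\lambda(MQ)^{-1/2}\sum_{j=1}^M\pm1_{C_j},$$

where $C_j$ is any cell of the $j$th group and the signs are arbitrary. Then $\#\mathcal T=\prod(2q_j)$, every element has norm at most $\lambda q^{-1/2}$, and

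$$Z(\mathcal T,e)=\lambda(MQ)^{-1/2}\sum_{j=1}^MU_j,\qquad U_j=\max_{C_j}\Big|\sum_{i\in C_j}e_i\Big|.$$

For normal errors this gives

$$EZ(\mathcal T,\zeta)\le\lambda M^{-1/2}\sum_j\{2q_j^{-1}\log(2q_j)\}^{1/2}\le2\lambda M^{1/2}q^{-1/4}. \tag{5.2}$$

Suppose that $y$ satisfies

$$QP(|e_1|>y)\ge1,\qquad y^2\ge8Q/q. \tag{5.3}$$

By (5.1) and the independence of the cells, $P(U_j>y/2)\ge1-\exp(-1/4)>1/5$. The $U_j$ are independent, so at least $M/6$ of them exceed $y/2$ with probability tending to 1 as $M\to\infty$. On that event,

$$Z(\mathcal T,e)\ge\lambda(My^2/Q)^{1/2}/12. \tag{5.4}$$

Now take a sequence of such systems, indexed by $\nu=1,2,\dots$; we usually omit the index. Let $N=N_\nu$ be the power of 2 with $MQ\le N<2MQ$. We require (5.3), that $N_\nu$ be strictly increasing, and that

$$M\to\infty,\qquad \#\mathcal T\le N,\qquad \lambda^2M\le4^{-\nu}q^{1/2}. \tag{5.5}$$

Define

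$$a_n=a_n^0+t_n,\qquad a_n^0=n^{-1/2}1_{\{1,\dots,n\}},$$

where $t_n$ runs through all of $\mathcal T_\nu$, with repetitions if necessary, as $n$ runs through $[N_\nu,2N_\nu)$, and $t_n=0$ for all other $n$. The array is triangular, $\|a_n\|\to1$, and

$$|a_{ni}|\le3\lambda_\nu n^{-1/2}\quad\text{for }N_\nu\le n<2N_\nu. \tag{5.6}$$

If the $\lambda_\nu$ are bounded, then (C1) and (C4) hold. In any event $\lambda^2\le N^{1/2}$, so (C2) holds with $b_n^2=\ell_n$.

For $m\le n$ we have $\langle a_m^0,a_n^0\rangle=(m/n)^{1/2}$ and $\|a_m^0-a_n^0\|^2\le\log(n/m)$, so Lemma 3.4 applies to the rows $a_n^0$. By (5.2) and (5.5), $E\sup_n|\langle t_n,\zeta\rangle|\le2$. Hence $\Gamma_n\sim(2\ell_n)^{1/2}$.

On the other hand, (5.4) holds for infinitely many $\nu$ almost surely. By the Hartman–Wintner law, $\langle a_n^0,e\rangle\ge-2\ell_n^{1/2}$ for all large $n$. Therefore, almost surely,

$$\limsup_{n\to\infty}\frac{S_n}{\ell_n^{1/2}}\ge\liminf_{\nu\to\infty}\frac{\lambda}{12}\Big(\frac{My^2}{Q\ell_N}\Big)^{1/2}-2. \tag{5.7}$$

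**STEP (ii). Proof of Theorem 2.** For assertion (a) take $\lambda=4^\nu$ and $J=1$. For assertion (c) take $\lambda=1$ and $J=16^\nu$. Let the integers $R=R_\nu$ increase sufficiently fast. Let the list $q_1,\dots,q_M$ contain $J$ copies of $2^{2^r}$ for each $r$ with $R<r\le2R$. Thus $M=JR$ and $q=2^{2^{R+1}}$. Put

$$Q=2^{J2^{2R+2}},\qquad y^2=4^{-\nu-1}Q.$$

Then $\#\mathcal T\le\prod q_j^2\le Q$.

Let the errors be symmetric with $P(|e_1|=2y_\nu)=1/Q_\nu$ for each $\nu$. These atoms contribute $1/3$ to the variance. Place the remaining mass at two symmetric points, chosen to make the variance 1. For large $R_\nu$, both (5.3) and (5.5) hold, and $\ell_N\le2R$. In both cases $\lambda^2My^2/Q=4^{\nu-1}R$, so the right-hand side of (5.7) is infinite.

We next bound the covering numbers. If $\varepsilon\ge2\lambda q^{-1/2}$, then $N(\mathcal T,\varepsilon/2)=1$. Otherwise $\varepsilon\le1/(2\lambda)$, by (5.5). Let $r$ be the largest integer with $\lambda2^{-2^{r-1}}>\varepsilon/2$. Deleting the groups with $q_j>2^{2^r}$ moves each element of $\mathcal T$ by at most $\lambda2^{-2^r}\le\varepsilon/2$. Counting the vectors which remain, we find that

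$$N(\mathcal T,\varepsilon/2)\le2^{J2^{r+2}}\le(2\lambda/\varepsilon)^{8J}\le\varepsilon^{-16J}.$$

Furthermore,

$$N_n(\varepsilon)\le(1+4\varepsilon^{-2}\log n)\Big\{1+\sum_{\nu:N_\nu\le n}N(\mathcal T_\nu,\varepsilon/2)\Big\},$$

and the sum has at most $\log_2n$ terms.

In case (c), choose $R_\nu$ so large that $16J\le\omega(1/\varepsilon)$ whenever $\varepsilon<2q^{-1/2}$. Then the weakened form of (C3) holds, and (C1) and (C2) were checked in Step (i).

In case (a), (C3) holds because $J=1$, and (C2) was checked in Step (i). Choose $R_\nu$ so large that $\lambda_\nu^2\le\omega(N_\nu^{1/4}/3)$. Suppose that $w_i>1/z$. By (5.6), either $i<z^2$, or there are $\nu$ and $n\ge\max(i,N_\nu)$ with $n<9\lambda_\nu^2z^2$. In the latter event $z>N_\nu^{1/4}/3$, so $\lambda_\nu^2\le\omega(z)$. Thus $i<9z^2\omega(z)$ in either event, which is the weakened form of (C1).

For assertion (b) we use a different array. As $n$ runs through the integers with $\lceil\ell_n\rceil=m$, let $a_n$ run through all the vectors $m^{-1/2}(\pm1,\dots,\pm1,0,0,\dots)$ with $m$ nonzero entries. Then $w_i\le i^{-1/2}$, $N_n(\varepsilon)\le2^{m+1}$ and $b_n\max_i|a_{ni}|\le1$. Take errors equal to $\pm1$ with equal probabilities. At the last such $n$ the running maximum equals $m^{1/2}$, whereas $\Gamma_n\sim(2m/\pi)^{1/2}$ by (3.3). So (2.2) fails. □

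**STEP (iii). Necessity in Theorem 3.**

PART (a). Suppose that (2.4) fails. For large $k$ choose $z_k\ge2^k$ with $z_k^2P(|e_1|>z_k)\ge H(2^k)/2$. Let $F_k$ be disjoint sets of indices, of sizes $Q_k=\lfloor z_k^2/(16\log k)\rfloor$. For $n\in B_k$ put $a_n=(-1)^nQ_k^{-1/2}1_{F_k}$, and let the earlier rows vanish. Then (C4) holds, and $\Gamma_n\le\{2\log(2k+1)\}^{1/2}$ for $n\in B_k$.

By (5.1), the independent events $\{|\sum_{i\in F_k}e_i|>z_k/2\}$ have probabilities at least $cH(2^k)/\log k$. Infinitely many of them therefore occur. On the $k$th event, $\max_{n\in B_k}S_n\ge2(\log k)^{1/2}$. Hence (2.2) fails.

PART (b). Suppose that (2.5) fails. Then there are $c>0$ and arbitrarily large $y$ such that

$$y^2P(|e_1|>y)\ge c(\log\log y)^2/\log y.$$

Use Step (i) with a rapidly increasing sequence of such $y$ and a fixed $\lambda$. Take all the $q_j$ equal to $q$, and choose the powers of 2, $Q$ and $q$, and the integer $M$ so that

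$$1\le QP(|e_1|>y)<2,\qquad (\log y)^3\le q<2(\log y)^3,\qquad M=\Big\lfloor\frac{\log y}{4\log\log y}\Big\rfloor.$$

For large $y$ we have $y^2\le Q\le y^3$ and $(2q)^M\le y$, and also $y^2/Q\ge c(\log\log y)^2/(2\log y)$. Hence (5.3) and (5.5) hold, and $\ell_N\sim\log\log y$. The array satisfies (C1) and (C4), and $\Gamma_n\sim(2\ell_n)^{1/2}$. The right-hand side of (5.7) is at least $\lambda(c/8)^{1/2}/12-2$. This exceeds $\sqrt2$ if $\lambda$ is large, and then (2.2) fails. □

## 6. Proofs of the regression results.

Finitely many rows do not affect the conclusions, so we consider only large $k$. Constants may depend on the design.

PROOF OF THEOREM 4. Put $a_{ni}=n^{-1/2}\psi_n(x_i)I(i\le n)$. The rows of (1.1) are $a_n/\|a_n\|$.

For $n,n'\in B_k$, the function $\psi_n\psi_{n'}$ has both its supremum and its second moment bounded by $C2^k/s_k$. Put $\varepsilon_k=2^{-\delta k/4}$. By Bernstein's inequality, for $m<2^{k+1}$ the bound

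$$\Big|\sum_{i\le m}\psi_n(x_i)\psi_{n'}(x_i)-m\int\psi_n\psi_{n'}\,d\mu\Big|\le2^k\varepsilon_k \tag{6.1}$$

fails with probability at most $2\exp(-cs_k\varepsilon_k^2)\le2\exp(-c2^{\delta k/2})$. There are at most $2\cdot8^k$ triples $(m,n,n')$. So, for almost every design, (6.1) holds for all of them once $k$ is large.

Similarly, the variables $(s_k/2^k)^{p/2}\Psi_k(x_i)^p$, $i<2^{k+1}$, are uniformly bounded, and their means sum to $O(s_k)$. Their sum exceeds a suitable multiple of $s_k$ with probability at most $\exp(-s_k)$. For almost every design we therefore have

$$\max_iv_{ki}\le Cs_k^{-1/2},\qquad \sum_iv_{ki}^p\le Cs_k^{1-p/2}. \tag{6.2}$$

Fix a design for which (6.1) and (6.2) hold.

The bounds (6.2) imply (C4), and also (C2) with $b_n^2=\ell_n$. The number of $i$ with $v_{ki}>1/y$ is at most $Cy^ps_k^{1-p/2}$, and it vanishes unless $s_k\le Cy^2$. The $s_k$ grow geometrically, so summing over $k$ gives (C1).

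By (6.1), $\|a_n\|\to1$. For $m\le n$ and $n\in B_k$, the Cauchy–Schwarz inequality and (6.1) give

$$\langle a_m,a_n\rangle^2\le\|a_m\|^2(m/n+\varepsilon_k).$$

Thus condition (i) of Corollary 1 holds. All these properties survive the normalization of the rows. Part (b) now follows from Theorem 3(b) and the lower bound in Lemma 3.4.

If $m\le n$ are both in $B_k$, then (6.1) also gives

$$\|a_m-a_n\|^2\le\int(\psi_m-\psi_n)^2d\mu+\log(n/m)+4\varepsilon_k.$$

For $\varepsilon^2\ge16\varepsilon_k$, condition (R2) shows that the rows in the block are covered by $C\varepsilon^{-D-2}$ balls of radius $\varepsilon$. For smaller $\varepsilon$ we use one ball for each row, noting that $2^k\le(4/\varepsilon)^{8/\delta}$. Hence condition (ii) holds, and part (a) follows from Corollary 1. □

VERIFICATION OF THE EXAMPLES. Put $h=h_{2^k}$ and $s_k=2^kh^d$. By (2.7), $h_n\asymp h$ on $B_k$, and the growth condition on $s_k$ holds with $\delta=\alpha/2$. Scale the Dirichlet kernel to have maximum 1.

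In each example $\int K_n^2\,d\mu\ge ch^d$, and the design density is bounded on the support of $K_n$. Moreover $|K_n(z)|\le\Phi\{(z-x)/h\}$ for $n\in B_k$, where $\Phi$ is a fixed bounded function in $L^{3/2}(\mathbb R^d)$. In the first two examples $\Phi$ is a multiple of the indicator of a ball. In the third, $\Phi(u)=C\prod_j(1+|u_j|)^{-1}$, with $z-x$ reduced modulo 1 to $[-\frac12,\frac12]^d$. This gives (R1) with $p=3/2$, and no smoothness of the kernel has been used.

Normalization is a Lipschitz map away from the origin. For (R2) it is therefore enough to cover, in $L^2(dz)$, multiples of the $K_n$ whose norms are of order 1. After the change of variable $u=(z-x)/h$, the kernels are Hölder continuous in $L^2$ as functions of the bounded parameter $h_n/h$. The cubes are Hölder continuous in $L^2$ as functions of $d+1$ bounded parameters. For the trigonometric series, Parseval's identity shows that the functions $h^{d/2}h_n^{-d}K_n$ have mutual squared distances $|(h/h_n)^d-(h/h_m)^d|$. In each case the covering numbers are polynomial in $1/\varepsilon$. □

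PROOF OF COROLLARY 2. Put $c_{ni}=K\{(x-x_i)/h_n\}I(i\le n)$ and $a_n=c_n/\|c_n\|$, with $s_k$ as above. In the block $B_k$ only $O(s_k)$ columns are nonzero, and their entries $a_{ni}$ are $O(s_k^{-1/2})$. This gives (6.2), and hence (C1) and (C2). It also gives $|\langle a_m,a_n\rangle|\le C(s_j/s_k)^{1/2}$ for $m\in B_j$ and $n\in B_k$, which is condition (i) of Corollary 1.

Since $h_n$ is monotone, the sequences $n\mapsto c_{ni}$ have uniformly bounded variation. For $m<n$ in $B_k$,

$$\|a_m-a_n\|^2\le Cs_k^{-1}\sum_{j=m}^{n-1}\sum_i|c_{j+1,i}-c_{ji}|.$$

The right-hand side is an additive function of the interval $[m,n]$, and its value on the whole block is bounded. Thus condition (ii) holds with $D=2$, and Corollary 1 applies. □
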